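# Charging Curves and the Approximability of Average Completion Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A battery-powered device executes $n$ jobs and stops between them to recharge. Each recharge takes a positive setup time plus a time given by a convex *charging curve*. We show that the shape of this curve governs how closely the average completion time can be approximated in polynomial time. Fix the device, and consider job sets in which every energy demand is bounded away from a full battery and every execution time is at most a constant times the demand.

With linear charging, an additive error of $O(n^{1/3}\log^2 n)$ is achievable and an error of $O(n^{1/3-\varepsilon})$ is NP-hard. The same holds for every bounded curve if each recharge must fill the battery. Now suppose that partial recharges are allowed, that the curve diverges at full charge, and that its derivative is locally Hölder continuous with exponent $s-1\in[0,1]$. The error exponent then drops to at most $(2-s)/(2+s)$. For each rational $s<2$ we give a curve for which this exponent is optimal unless P = NP. For the idealized constant-current, constant-voltage curve of a lithium-ion battery, the error is $O(\log^2 n)$.

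For bounded curves the cube-root guarantee extends to arbitrary weighted job sets, with $n$ replaced by the optimum value in the leading term.

## 1 Introduction

A drone delivers a batch of orders from a depot and docks between trips to recharge. Suppose that docking takes 4 minutes, that charging from empty to 45% takes 9 minutes, and that two trips each consume 45%. Separate recharges keep the drone on the pad for 26 minutes. If charging is linear, then one shared recharge takes 22 minutes. If charging slows down, so that reaching 90% takes 26 minutes, then the shared recharge takes 30.

The two batteries pose different problems. Under linear charging the most efficient recharge fills the battery. A group of trips that misses this level by $\delta$ either does not fit or loses time proportional to $\delta$. When charging slows down smoothly, the most efficient level lies in the interior, and missing it costs only about $\delta^2$.

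We ask how much this difference matters to a polynomial-time scheduler. It matters by a polynomial factor, and the linear model is the harder one.

### 1.1 The Problem

Kumar, Nasiri, Paul and Gopalakrishnan [1] classified the complexity of scheduling a single device with linear charging. They considered *partial recharging*, which may stop at any level, and *complete recharging*, which fills the battery. With setup time, they proved the average completion time strongly NP-hard under both policies. They gave a 3-approximation for an initially empty battery and positive demands, and they asked what changes when the charging time is convex in the energy acquired.

We study their model with a general convex curve. A job set is *regular* if each job needs at most a fixed fraction $\beta<1$ of the battery and runs for at most a fixed multiple $\kappa$ of its demand. The second condition says that the device cannot operate indefinitely on one charge. On regular job sets the optimal average completion time $\mathrm{OPT}$ is $O(n)$, and we measure the additive error against it.

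### 1.2 Results for Smooth Curves

Suppose that recharging is partial, that the curve diverges at full charge, and that its derivative is locally Hölder continuous with exponent $s-1$, where $1\le s\le2$. For regular unweighted job sets we achieve error $n^{\theta(s)}$, up to logarithmic factors, where

$$\theta(s)=\frac{2-s}{2+s}.$$

The idealized lithium-ion curve has $s=2$. Its error is $O(\log^2 n)$, and $O(\log n)$ if the demands are bounded below by a constant (Theorem 1). If $s>1$ and the demands are so bounded, then the same method finds a makespan within an additive constant of the optimum (Corollary 1).

### 1.3 Results for Bounded Curves and Hardness

Let the curve be bounded, and let $\sigma$ be the duration of a recharge from empty to full. Under either policy, and for any jobs, weights and initial energy, we approximate the weighted average completion time with error

$$O\bigl(\sigma^{2/3}\,\mathrm{OPT}^{1/3}\log^2 n+\sigma\log^3 n\bigr)$$

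(Theorem 2). Unless P = NP, the exponent $1/3$ is optimal, even for regular unweighted jobs, in three settings (Theorem 3 and Corollary 2):

- linear charging, under either policy;
- partial recharging on a piecewise-linear curve with a unique most efficient level;
- complete recharging on any bounded curve.

The same reduction matches $\theta(s)$, for each rational $s<2$, on a suitable curve.

These results separate the two policies, which have identical classifications in [1] once setup takes time. On the lithium-ion curve, partial recharging admits polylogarithmic error. Always recharging to a fixed target, such as 80%, makes error $n^{1/3-\varepsilon}$ NP-hard.

### 1.4 Scope

The model is offline, with one device and a positive setup time. All algorithms are deterministic. The guarantees are additive, so they are informative when the batch spans many recharges, and they do not replace the factor three of [1] on short batches. We determine exponents and do not claim that the logarithmic factors are necessary.

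## 2 System Model

### 2.1 Jobs and Battery

The battery has capacity $1$ and initial energy $B_0\in[0,1]$. There are $n\ge2$ non-preemptive jobs, all available at time zero. Job $j$ has execution time $e_j\ge0$ and demand $b_j\in[0,1]$, and it can start only if the battery holds at least $b_j$.

We minimize $\sum_jw_jC_j$, where $C_j$ is the completion time and the weights are positive and sum to one. Unless we state otherwise, $w_j=1/n$. We write $e(G)$, $b(G)$ and $w(G)$ for totals over a set or multiset $G$, and call $b(G)$ its *load*. Logarithms have base two.

Fix constants $\kappa>0$ and $\beta\in[1/2,1)$. A job set is **regular** if $0<b_j\le\beta$ and $e_j\le\kappa b_j$ for all $j$.

### 2.2 Charging Curves and Setup Time

A *charging curve* is a convex increasing function $\varphi$ on $[0,1)$ with $\varphi(0)=0$. We let $\varphi(1)$ be its limit at $1$. Recharging from level $x$ to level $y>x$ takes

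$$h+\varphi(y)-\varphi(x)$$

time units, where $h>0$ is the setup time. Recharging cannot overlap execution. The curve $\varphi(x)=x$ gives the model of [1].

The curve is **bounded** if $\varphi(1)<\infty$ and **tapered** otherwise. Partial recharging permits any $y\le1$ with $\varphi(y)<\infty$. Complete recharging requires $y=1$ and a bounded curve. A fixed target below full charge is covered by rescaling the target to $1$.

Let $\varphi'$ be the right derivative. For $s\in[1,2]$, the curve is **$s$-smooth** if for every $\bar x<1$ there is an $L$ such that

$$\varphi'(x)\le L,\qquad|\varphi'(x)-\varphi'(y)|\le L|x-y|^{s-1}\qquad(x\ne y\text{ in }[0,\bar x]).$$

Every curve is 1-smooth. The *lithium-ion curve* charges at a constant rate up to a level $x_0\in(0,1)$, and afterward at a rate proportional to the missing charge:

$$\varphi(x)=x\quad(x\le x_0),\qquad\varphi(x)=x_0+(1-x_0)\ln\frac{1-x_0}{1-x}\quad(x>x_0).$$

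It is tapered and 2-smooth.

We assume that $\varphi$ and $\varphi'$ can be evaluated in polynomial time to inverse-polynomial precision. That precision suffices throughout, and we write the values as exact. Hidden constants may depend on $h,\varphi,\kappa,\beta$, except in Section 4, where they are absolute.

### 2.3 Plans

We describe each device by a nondecreasing *session function* $f$, and put $\sigma=f(1)$.

- For partial recharging on a bounded curve, $f(x)=h+\varphi(x)$.
- For complete recharging, $f(x)=h+\varphi(1)-\varphi(1-x)$.
- For partial recharging on a tapered curve, we consider only demands at most $\beta$. We fix $\bar x\in(\beta,1)$ with $\varphi(\bar x)\ge6(h+\varphi(\beta))$. We let $f=h+\varphi$ on $[0,\bar x]$ and extend $f$ to $[0,\infty)$ with slope $\varphi'(\bar x)$.

In the third case, overloaded groups can be split at no cost. Next fit with limit $\beta$ cuts a sequence of load $x>\bar x$ into at most $4x+1\le6x$ consecutive parts $G_i$. By convexity,

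$$\sum_if(b(G_i))\le6x\,(h+\varphi(\beta))\le x\,\varphi(\bar x)\le f(x).\tag{1}$$

A **plan** is an ordering of the jobs, cut into consecutive nonempty groups of load at most $1$. Each group $G$ first spends time $f(b(G))$ and then executes its jobs. Its *length* is $\ell(G)=f(b(G))+e(G)$. We write $\hat C_j$ for the resulting completion times and $\widehat{\mathrm{OPT}}$ for the best objective value of a plan.

**Lemma 1 (Plans and schedules).** *Every feasible schedule yields a plan with $\hat C_j\le C_j+2\sigma$ for all $j$. Every plan yields, in polynomial time, a feasible schedule with $C_j\le\hat C_j+\sigma$ for all $j$. In the tapered case, the second statement also holds for groups of load above $1$.*

The proof is in Appendix A.1. The lemma removes the initial energy and the policy from the rest of the analysis.

### 2.4 Classification

The *error exponent* of a device is the infimum of all $\theta\ge0$ for which some polynomial-time algorithm achieves $\mathrm{OPT}+O(n^\theta)$ on regular unweighted job sets.

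**Table 1.** Error exponents. The lower bounds assume P ≠ NP.

| Policy | Curve | Exponent |
|---|---|---|
| Either | Linear | $1/3$ |
| Complete | Any bounded curve | $1/3$ |
| Partial | Piecewise linear, rational breakpoints, unique minimizer of $f(x)/x$ | $1/3$ |
| Partial | Tapered and $s$-smooth | At most $\theta(s)$; attained by some curve for each rational $s$ |
| Partial | Lithium-ion | $0$ |

## 3 Partial Recharging on Smooth Curves

We round a fractional plan by repeatedly treating similar jobs as interchangeable. The cost of exchanging two jobs depends on four quantities per job: its execution time, its demand, and the marginal costs of these two. The main step shows that clustering on two combinations of the four suffices.

**Theorem 1 (Smooth curves).** *Consider partial recharging on a tapered $s$-smooth curve and a regular unweighted job set. Put $\Lambda=2+\log\min\{n,1/\min_jb_j\}$ and $\theta=\theta(s)$. A polynomial-time algorithm returns a schedule whose average completion time is at most*

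$$\mathrm{OPT}+O(n^{\theta}\Lambda^{1-\theta})\quad\text{if }s<2,\qquad\qquad\mathrm{OPT}+O(\Lambda\log n)\quad\text{if }s=2.$$

The session function satisfies $0\le f'\le L$ and

$$f(y)\le f(x)+f'(x)(y-x)+L|y-x|^s\qquad(x,y\ge0).\tag{2}$$

We set aside the jobs with $b_j<1/n$ and round the other demands down to multiples of $1/n$. Afterward $e_j\le2\kappa b_j$. At the end, the jobs set aside form one initial group and the true demands are restored. This delays each job by at most $\sigma+\kappa+L$.

Let $u_j$ be the least power of two that is at least $b_j$, and call it the *scale* of $j$. There are at most $\Lambda$ scales. We put $\bar e_j=e_j/u_j\in[0,2\kappa]$ and $\bar b_j=b_j/u_j\in(1/2,1]$.

### 3.1 Fractional Plans

A **fractional plan** is an ordered list of entries $(G_a,y_a)$. Each $G_a$ is a nonempty multiset of jobs of load at most $1$, and $y_a>0$. Every job occurs exactly once in total, where an occurrence in $G_a$ counts $y_a$ times. With $\ell_a=\ell(G_a)$, define

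$$r_a=\sum_{a'\ge a}y_{a'}|G_{a'}|,\qquad t_a=\sum_{a'\le a}y_{a'}\ell_{a'},\qquad\Psi(y,\ell)=\sum_ay_a\ell_ar_a=\sum_ay_a|G_a|\,t_a .$$

Some entries with $y_a=1$ are declared *fixed*. The other entries, and their jobs, are *active*. Let $N$ be the sum of $y_a$ over the active entries. The active jobs have total demand at most $N$.

If every entry is fixed, then the list is a plan, and $\Psi$ charges each job the end time of its group. In that case

$$\sum_j\hat C_j\le\Psi\le\sum_j\hat C_j+2\kappa n.\tag{3}$$

**Lemma 2 (Initial plan).** *A fractional plan with $\Psi\le n\,\widehat{\mathrm{OPT}}+2\kappa n$ and $N\le n$ can be computed in polynomial time.*

*Proof.* Use variables $y_{G,r}\ge0$ with labels $r\in\{1,\dots,n\}$. Minimize $\sum r\,\ell(G)\,y_{G,r}$, subject to covering every job exactly once and to

$$\sum_{r'\le r}\sum_G|G|\,y_{G,r'}\le r\qquad\text{for every }r.$$

A plan gives a solution of cost $\Psi$ if each group is labelled with its value $r_a$. Deleting jobs and reducing demands do not increase completion times, so (3) bounds the optimum. Conversely, listing a solution by decreasing label gives a fractional plan in which each $r_a$ is at most the label. Its $\Psi$ is therefore at most the cost. Since the groups are nonempty, $N\le n$.

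For each label, a multiset corresponds to a path through the loads $0,1/n,\dots,1$, with one arc per added job and a final arc of cost $r f(\text{load})$. The program is thus a flow program of polynomial size, and path decomposition recovers $y$. ∎

### 3.2 Exchanging Jobs

For an occurrence of $i$ in $G_a$ and a job $j$ of the same scale $u$, define

$$d_a(i,j)=u\Bigl[(\bar e_j-\bar e_i)+f'(b(G_a))(\bar b_j-\bar b_i)+2L|\bar b_j-\bar b_i|^s\Bigr].$$

Suppose that every occurrence $i$ in $G_a$ is replaced by some job $j(i)$ of the same scale. The resulting multiset $G'$ has load at most $2$, and

$$\ell(G')\le\ell_a+\sum_{i\in G_a}d_a(i,j(i)).\tag{4}$$

This follows from (2) and Jensen's inequality: since $\sum_{i\in G_a}u_i\le2$, we have $|\sum u_i\tau_i|^s\le2\sum u_i|\tau_i|^s$ for all real $\tau_i$.

We will partition the active jobs into *clusters*, each of a single scale. Write $Q(i)$ for the cluster of $i$, and define

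$$\tilde\ell_a=\ell_a+\sum_{i\in G_a}\frac1{|Q(i)|}\sum_{j\in Q(i)}d_a(i,j)$$

for active entries, with $\tilde\ell_a=\ell_a$ for fixed ones. By (4), $\tilde\ell_a\ge h$. Also $\tilde\ell_a\le\ell_0:=\sigma+6\kappa+6L$.

**Lemma 3 (Two keys suffice).** *There is a constant $c_0\ge1$ such that, for every $\delta\in(0,1]$, we can form at most $c_0\Lambda\,\delta^{-(2+s)/2}$ clusters with*

$$\Psi(y,\tilde\ell)\le\Psi(y,\ell)+(4L+1)\,nN\delta^s .$$

*Proof.* For an active job $i$, sum over its occurrences to define

$$\rho_i=\frac1n\sum y_ar_a\in[0,1],\qquad\gamma_i=\frac1n\sum y_ar_af'(b(G_a))\in[0,L].$$

Give $i$ the two keys

$$z_i=\bar e_i-\rho_i,\qquad z'_i=(4L+1)\,\delta^{s-2}\,\bar b_i-\gamma_i .$$

Cut the range of $z$ into intervals of width $\delta^{s/2}$ and the range of $z'$ into intervals of width $\delta^{s-1}$. This gives $O(\delta^{-s/2})$ and $O(\delta^{-1})$ intervals, respectively. Two jobs share a cluster when their scales and both their intervals agree.

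Let $u_Q$ be the scale of cluster $Q$, and let $\Delta$ denote the difference between the two jobs of a pair. Combining the ordered pairs $(i,j)$ and $(j,i)$ gives

$$\Psi(y,\tilde\ell)-\Psi(y,\ell)=n\sum_Q\frac{u_Q}{|Q|}\sum_{\{i,j\}\subseteq Q}\Bigl[-\Delta\rho\,\Delta\bar e-\Delta\gamma\,\Delta\bar b+4L|\Delta\bar b|^s\Bigr].$$

The first term in the bracket satisfies

$$-\Delta\rho\,\Delta\bar e=(\Delta z-\Delta\bar e)\,\Delta\bar e\le(\Delta z)^2/4\le\delta^s/4 .$$

For the other two we use $|\tau|^s\le\delta^s+\delta^{s-2}\tau^2$:

$$-\Delta\gamma\,\Delta\bar b+4L|\Delta\bar b|^s\le\Delta z'\Delta\bar b-\delta^{s-2}(\Delta\bar b)^2+4L\delta^s\le\frac{\delta^{2-s}(\Delta z')^2}4+4L\delta^s\le\Bigl(4L+\frac14\Bigr)\delta^s .$$

Each bracket is therefore at most $(4L+1)\delta^s$. A cluster has fewer than $|Q|^2/2$ pairs, and $\sum_Qu_Q|Q|\le2N$. ∎

The lemma does not require the fractional plan to be optimal. We can therefore apply it again after each round.

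### 3.3 Rounding

**Lemma 4 (One round).** *If $N\ge54c_0\Lambda$, then in polynomial time we can at least halve $N$ while increasing $\Psi$ by $O(nN^\theta\Lambda^{1-\theta})$.*

*Proof.* Apply Lemma 3 with $\delta=(54c_0\Lambda/N)^{2/(2+s)}$. There are at most $N/54$ clusters, and $N\delta^s=O(N^\theta\Lambda^{1-\theta})$.

*Reducing the support.* Put $q=54\ell_0$. Cut the active entries, in order, into *bands* with $\sum y_a\tilde\ell_a=q$, except that the last band may have less. Where necessary, split an entry into two consecutive entries with the same multiset. This does not increase $\Psi(y,\tilde\ell)$. There are at most $N/54+1$ bands.

Compute the times $t_a$ from $(y,\tilde\ell)$. Over the active entries, find an optimal vertex $y'\ge0$ of the program

$$\min\sum_ay'_a|G_a|t_a\quad\text{s.t.}\quad\sum_ay'_a\,|G_a\cap Q|=|Q|\ \text{ for each cluster},\qquad\sum_{a\in\text{band}}y'_a\tilde\ell_a\le q\ \text{ for each band}.$$

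Here $|G_a\cap Q|$ counts occurrences, and fixed entries keep $y'_a=1$. The vector $y$ is feasible. The vertex has at most $2N/54+1\le N/18$ nonzero active entries.

Every prefix of the list contains some full bands and part of at most one more. Passing from $y$ to $y'$ therefore increases each $t_a$ by at most $q$. The cluster equations keep the total number of occurrences unchanged, so

$$\Psi(y',\tilde\ell)\le\Psi(y,\tilde\ell)+qn .$$

*Assigning the jobs.* Replace each active entry, in place, by $\lfloor y'_a\rfloor$ whole copies and one remainder of weight $y'_a-\lfloor y'_a\rfloor$. Suppose that the whole copies contain $p$ occurrences from cluster $Q$. Then $p\le|Q|$, and the remainders contain total weight $|Q|-p$ from $Q$.

Order $Q$ cyclically and choose a starting point. Give the next $p$ jobs to the occurrences in the whole copies. Fill each occurrence in a remainder with a uniformly distributed one of the other $|Q|-p$ jobs. Using a single uniform variable for all occurrences of a remainder turns it into at most $n^2$ consecutive entries. Every job again occurs exactly once in total.

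Let $r'_a$ be the value of $r_a$ computed from $y'$. The new $\Psi$ is at most

$$\sum_ar'_a\cdot(\text{total weighted length of the entries that replace }a).$$

Bound these lengths by (4). The resulting expression is a constant plus one term per cluster, and each term depends only on that cluster's starting point. Averaged over starting points, every occurrence receives a uniformly distributed job of its cluster, so the expression has mean $\Psi(y',\tilde\ell)$. We choose the best starting point in each cluster.

*Restoring the loads.* All loads are now at most $2$. Split each multiset of load above $1$ into at most nine parts by (1), which does not increase $\Psi$. Declare the entries that come from whole copies fixed. Each remainder has weight below $1$, so the new value of $N$ is at most $9\cdot N/18=N/2$.

The constraints that determine $y'$ involve only job data, cluster sizes and $q$. The new list thus has polynomial size and bit length, whatever happened in earlier rounds. ∎

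*Proof of Theorem 1.* Start from Lemma 2 and apply Lemma 4 until $N<54c_0\Lambda$. Delete the active entries, group their jobs by next fit, and place these groups first. Their total length is $O(\Lambda)$, so $\Psi$ grows by $O(n\Lambda)$.

There are $O(\log n)$ rounds. Their costs sum to $O(n\cdot n^\theta\Lambda^{1-\theta})$ if $\theta>0$, because $N$ decreases geometrically. They sum to $O(n\Lambda\log n)$ if $\theta=0$. Divide by $n$, and apply (3) and Lemma 1. ∎

**Corollary 1 (Makespan).** *Under the assumptions of Theorem 1 with $s>1$, the makespan can be approximated in polynomial time with additive error $O(\Lambda)$.*

*Proof.* Use $\Psi=\sum_ay_a\ell_a$, and minimize this quantity in both linear programs. Labels and bands are not needed. In Lemma 3, replace $r_a/n$ by $1$. Then $\Delta\rho=0$ and the key $z$ can be dropped, which leaves $O(\Lambda/\delta)$ clusters.

With $\delta=\Theta(\Lambda/N)$, a round costs $O(N\delta^s)=O(\Lambda^sN^{1-s})$. The values of $N$ decrease geometrically and are $\Omega(\Lambda)$. Since $s>1$, the costs sum to $O(\Lambda)$. ∎

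For demands bounded below by a constant, this error is $O(1)$. With linear charging the same problem contains bin packing, for which every additive constant is NP-hard, even with sizes near $1/3$ [4, 5].

## 4 Recharging on Bounded Curves

We now drop regularity and smoothness. The argument uses only that $f$ is nondecreasing and $0<f\le\sigma$.

**Theorem 2 (Cube-root guarantee).** *For any bounded curve, either policy, and arbitrary jobs, weights and initial energy, a polynomial-time algorithm returns a schedule with*

$$\sum_jw_jC_j\le\mathrm{OPT}+O\bigl(\sigma^{2/3}\,\mathrm{OPT}^{1/3}\log^2 n+\sigma\log^3 n\bigr).$$

We divide time into blocks whose endpoints grow by a factor $1+\varepsilon$. Rounding costs $O(\log^2n)$ sessions per block. Ignoring the order inside the blocks costs a fraction of only $\varepsilon^2$. Balancing these two losses gives the cube root.

### 4.1 Bounding the Horizon

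Smith's rule [15] sorts by $e_j/w_j$ and minimizes the objective when there is no recharging. Let $A\le\widehat{\mathrm{OPT}}$ be that minimum. Giving each job its own group in Smith's order costs at most $A+n\sigma$. If $A\ge n^3\sigma$, then this plan already proves the theorem. We therefore assume $A<n^3\sigma$, so that $\widehat{\mathrm{OPT}}\le2n^3\sigma$.

Remove the longest suffix $Z$ of Smith's order with $w(Z)\le1/n$. We will append $Z$ at the end, in that order, with one job per group. This adds at most $\sigma$ to the error, for three reasons:

- Execution times contribute a constant plus $\sum_{i\text{ before }j}e_iw_j$, and every pair that meets $Z$ is ordered optimally.
- Deleting $Z$ from an optimal plan does not increase the recharging time before any other job.
- Recharging contributes at most $n\sigma\,w(Z)\le\sigma$ through the jobs of $Z$.

The last remaining job and $Z$ together weigh more than $1/n$. The remaining jobs therefore have total execution time at most $nA$, and every plan for them ends by $2n^4\sigma$. From now on we consider only these jobs. Their total weight $W$ is at most $1$, and their optimum is no larger than before.

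### 4.2 A Block Relaxation

Let $\varepsilon=1/r$ for an integer $r\in[1,2n]$. Put $t_0=0$ and $t_k=\sigma(1+\varepsilon)^{k-1}$ for $k=1,\dots,K$, where $t_K\ge2n^4\sigma$ and $K=O(r\log n)$. Block $k$ has length $\Delta_k=t_k-t_{k-1}$ and midpoint $m_k$.

With one variable $y_{Gk}\ge0$ for each block and each nonempty set $G$ of load at most $1$, define

$$\mathrm{LP}=\min\sum_{k,G}m_kw(G)\,y_{Gk}\quad\text{s.t.}\quad\sum_k\sum_{G\ni j}y_{Gk}=1\ \ \forall j,\qquad\sum_G\ell(G)\,y_{Gk}\le\Delta_k+\sigma\ \ \forall k.$$

Let $M^*$ be the minimum of $\sum_jw_j(\hat C_j-e_j/2)$ over all plans.

**Lemma 5 (Second-order loss).** $\mathrm{LP}\le(1+\varepsilon^2)M^*+\sigma$.

*Proof.* Index the jobs by position in an optimal plan, and let $W_i$ be the weight of the first $i$ jobs. Let $F$ be the least concave function on $[0,\infty)$ that lies on or above $(0,0)$ and all points $(\hat C_i,W_i)$, and that is constant after the last point. It lies above the polygon through these points. With $\hat C_0=0$,

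$$\int_0^\infty tF'(t)\,dt=\int_0^\infty(W-F(t))\,dt\le\sum_iw_i\frac{\hat C_{i-1}+\hat C_i}2\le M^*.$$

Draw one uniform $U\in[0,1)$. Suppose that $\hat C_u\le t_k<\hat C_v$, where $u<v$ index consecutive vertices of $F$. Let $i_k=v$ if $U<(t_k-\hat C_u)/(\hat C_v-\hat C_u)$, and let $i_k=u$ otherwise. If $t_k$ is at or past the end of the plan, let $i_k$ be the last position. Then $i_k$ is nondecreasing in $k$. The mean of $W_{i_k}$ is $F(t_k)$, and the mean of $\hat C_{i_k}$ is the smaller of $t_k$ and the plan's length.

Assign positions $i_{k-1}+1,\dots,i_k$ to block $k$, grouped as in the plan. Only the first of these groups can have had its recharge before $\hat C_{i_{k-1}}$. Their total length is therefore at most $\hat C_{i_k}-\hat C_{i_{k-1}}+\sigma$. Taking expectations gives a feasible solution of cost $\sum_km_k(F(t_k)-F(t_{k-1}))$.

The first block contributes at most $\sigma$. For $k\ge2$, since $F'$ is nonincreasing and $\Delta_k=\varepsilon t_{k-1}$,

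$$\int_{t_{k-1}}^{t_k}(m_k-t)F'(t)\,dt\le\frac{\varepsilon^2t_{k-1}^2}8\bigl(F'(t_{k-1})-F'(t_k)\bigr).$$

These terms sum to at most $\frac{\varepsilon^2}8\int t^2\,(-dF')=\frac{\varepsilon^2}4\int tF'\,dt\le\varepsilon^2M^*$. ∎

**Lemma 6 (Solving the relaxation).** *In polynomial time we can find a vector $y$ with at most $n+K$ nonzero entries and cost at most $\mathrm{LP}+\sigma$ that satisfies the constraints with $\Delta_k+2\sigma$ in place of $\Delta_k+\sigma$.*

We use the ellipsoid method with a knapsack oracle (Appendix A.2).

### 4.3 Rounding and Sequencing

Put $x_{jk}=\sum_{G\ni j}y_{Gk}$.

**Lemma 7 (Rounding within blocks).** *In polynomial time we can find $x'\ge0$ with $\sum_kx'_{jk}=1$ for every job and with the following properties.*

1. *At most $8K$ entries of $x'$ are fractional, and $\sum m_kw_jx'_{jk}\le\sum m_kw_jx_{jk}$.*
2. *For each block, $\sum_je_jx'_{jk}=\sum_je_jx_{jk}$.*
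3. *For each block, the jobs with $x'_{jk}=1$ are partitioned into groups of load at most $1$. The total recharging time of these groups is at most $\sum_Gf(b(G))\,y_{Gk}+O(\sigma\log^2n)$.*

*Proof.* *Rounding $x$.* Suppose that $P>8K$ entries are fractional, and freeze the others. In each block, sort the fractional entries by demand and cut them into runs of four, with a possibly incomplete last run. Preserve the sum of each complete run, the sum for each job, and the execution time of each block.

A job with a fractional entry has at least two, so there are at most $3P/4+K\le7P/8$ equations. Move to a cheapest vertex of the resulting polytope in $[0,1]^P$. At most $7P/8$ entries remain fractional.

After $O(\log n)$ rounds, properties 1 and 2 hold. A demand threshold cuts at most one run per block and round. The total mass that a block receives from any interval of demands thus changes by $O(\log n)$.

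*Rounding $y$.* Fix a block. For $0\le c\le\log n$, class $c$ contains the demands in $(2^{-c-1},2^{-c}]$. Suppose that $P$ of the variables $y_{Gk}$ are fractional. List the occurrences of class-$c$ jobs in these $P$ groups by decreasing demand, and cut the list into runs of $2^{c+2}$.

A complete run has total demand above $2$, so there are fewer than $P/2$ complete runs over all classes. Preserve the $y$-weight of each, and move to a vertex in $[0,1]^P$ that minimizes $\sum f(b(G))y_{Gk}$. Fewer than $P/2$ variables remain fractional.

After $O(\log n)$ rounds we have an integral collection of groups, with no greater recharging time. For every threshold, the number of class-$c$ occurrences above it has changed by $O(2^c\log n)$.

*Matching.* In class $c$, set aside the $O(2^c\log n)$ largest jobs with $x'_{jk}=1$. By the two threshold bounds, the other jobs can be matched in sorted order to distinct occurrences of no smaller demand. Substitute them and delete the unused occurrences. No load increases.

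Any $2^c$ jobs of class $c$ fit in one group, so the jobs set aside need $O(\log n)$ groups per class. Jobs in no class have demand below $1/n$ and fit in one further group. ∎

*Proof of Theorem 2.* We form *units*. Each group of Lemma 7 is a unit. Each fractional entry $x'_{jk}$ is also a unit, called a *piece*, with length $x'_{jk}(\sigma+e_j)$ and weight $x'_{jk}w_j$. Lay out the units block by block. Every block ends by $t_k+O(K\sigma\log^2n)$.

The *marker* of a job in a group is the midpoint of its execution. The marker of a piece is its midpoint. Compare any arrangement of a block with its reversal, in which both the units and the jobs within groups are reversed but each recharge stays at the start of its group. Averaged over the two arrangements, each marker is at most $\sigma/2$ past the middle of the block.

Choose the better arrangement in each block. By Lemmas 6 and 7, the weighted sum of the markers is at most $\mathrm{LP}+O(K\sigma\log^2n)$.

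Now sort all units by length divided by weight, keeping their internal orders. Each marker has a fixed offset in its unit, so by Smith's rule the weighted sum does not increase. All pieces of a job $j$ have the same ratio, and we can make them consecutive. They then fill an interval of length $\sigma+e_j$, whose midpoint is their weighted mean marker. Execute $j$ as a single group in that interval.

Every job completes at most $(e_j+\sigma)/2$ after its marker or mean marker. By Lemma 5 and Section 4.1, the complete plan costs at most

$$\widehat{\mathrm{OPT}}+\widehat{\mathrm{OPT}}/r^2+O(r\sigma\log^3n).$$

We try every $r\le2n$ and keep the best plan. The value $r=\lceil(\widehat{\mathrm{OPT}}/\sigma)^{1/3}/\log n\rceil$ is among those tried. Together with Lemma 1, it gives the stated bound. ∎

## 5 Hardness

We show that the exponents of the two algorithms cannot be lowered in general. The relevant property of a device is how quickly a recharge loses efficiency away from its best level.

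**Definition 1 (Efficient level).** A rational $x^*\in(0,1]$ is an *efficient level of order $s$* if, for $c=f(x^*)/x^*$ and some $\alpha>0$,

$$f(x)\ge cx+\alpha|x-x^*|^s\qquad(0\le x\le1).$$

**Theorem 3 (Hardness).** *Fix a device with an efficient level of rational order $s\in[1,2)$, and fix $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm achieves average completion time $\mathrm{OPT}+O(n^{\theta(s)-\varepsilon})$ on regular unweighted job sets. This holds even when the demands are bounded below by a constant.*

*Proof.* We reduce from Numerical 3-Dimensional Matching, which is strongly NP-complete [14]. The input consists of three lists of $m$ integers in $[1,V]$ with total $mV$, where $V$ is polynomial in $m$. The question is whether the integers can be partitioned into triples of sum $V$, each with one member from each list.

We use $K$ stages with $M$ copies of the input in each. Execution times encourage the stages to run in order, and labels prevent different copies within a stage from sharing an efficient group.

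*Construction.* Fix a small $\eta>0$, and put

$$M=(mV)^{\lceil1/\eta\rceil},\qquad K=4\lceil M^{s/2}\rceil.$$

We may assume that $M$ is large. Behrend's construction [13] gives, in time polynomial in $M$, a set of $M$ integer *labels* in $[1,D]$ with $D\le M^{1+\eta}$, such that $g_1+g_2=2g_3$ only if the three labels are equal.

Let $(\mu_1,\mu_2,\mu_3)=(1,1,-2)$ and $(\zeta_1,\zeta_2,\zeta_3)=(1,3,-4)$. For each stage $k\in\{1,\dots,K\}$, each label $g$, and each integer $a$ in list $t$, create a job with *code*

$$v=(3a-V)+10V\mu_tg+100VD\zeta_t .$$

Then $|v|\le Z:=500VD$.

Suppose that three codes sum to zero. Their first two terms total at most $66VD$ in absolute value, so their $\zeta$-values sum to zero. This forces one job from each list. Their first terms total at most $6V$ in absolute value, so $g_1+g_2=2g_3$. The three jobs thus share a label, and their integers sum to $V$. Conversely, any such triple has code sum zero.

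Choose a rational constant $\omega>0$ with $\omega\le x^*/24$ and $(2c+1)\omega\le\kappa x^*/4$. Give the job

$$b=\frac{x^*}3+\frac{\omega v}Z,\qquad e=c\omega\Bigl(1-\frac vZ\Bigr)+\frac{\omega k}K .$$

Since $x^*/4<b\le3/8$ and $0\le e\le\kappa x^*/4$, the job set is regular. If $c$ is irrational, we round the execution times down to within $1/n$, which changes each completion time by at most $1$. There are $n=3mMK$ jobs, and a group holds at most $\nu=4/x^*$ of them.

Call a group *exact* if it consists of three jobs whose codes sum to zero. An exact group has load $x^*$. Two jobs have load at most $3x^*/4$, and four have load at least $7x^*/6$. The load of every inexact group therefore differs from $x^*$ by at least $\omega/Z$.

*A cost identity.* The *excess* of a group is $f(b(G))-c\,b(G)$. It is zero for an exact group and at least $\alpha(\omega/Z)^s$ otherwise.

The quantity $q_j=e_j+cb_j$ equals a constant plus $\omega k/K$, where $k$ is the stage of $j$. In any plan, $\hat C_j$ is the sum of three terms:

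- the total of $q_i$ over the jobs up to and including $j$;
- the total excess of the groups up to and including the group of $j$;
- $c$ times the demand of the later jobs in that group, which lies in $[0,c]$.

Let $I_k$ count the pairs in which a job of stage above $k$ precedes a job of stage at most $k$. Summed over all jobs, the first terms equal

$$Q_0+\frac\omega K\sum_{k=1}^{K-1}I_k,$$

where $Q_0$ is their value when the stages run in order.

*The YES case.* Run the stages in order and divide every copy into exact groups. The average completion time of this plan is at most $Q_0/n+c$.

*The NO case.* Fix any plan. Let $X_k$ be its first $kn/K$ jobs, and let $Y_k$ be the jobs of stages at most $k$. Put $d_k=|X_k\setminus Y_k|=|Y_k\setminus X_k|$, so that $I_k\ge d_k^2$.

For $1\le k\le K/2$, call the window $X_k\setminus X_{k-1}$ *calm* if $d_{k-1},d_k\le M/16$. A calm window differs from stage $k$ in at most $2d_{k-1}+2d_k\le M/4$ jobs. At most two groups cross its ends, and they hold at most $2\nu\le M/4$ jobs. At least $M/2$ labels occur in neither of these sets of jobs.

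For each such label, its jobs in the window form exactly one copy of the input, and their groups lie inside the window. If all these groups were exact, then they would solve the input. The label therefore meets an inexact group inside the window. It follows that a calm window contains at least $M/(2\nu)$ inexact groups, each followed by at least $n/2$ jobs.

If at least $K/4$ windows are calm, then the excess adds $\Omega(KM/Z^s)$ to the average completion time. Otherwise at least $K/4$ indices $k$ satisfy $I_{k-1}+I_k\ge M^2/256$, and the inversions add $\Omega(M^2/n)$. In both cases the average is at least $Q_0/n+\Gamma$, where

$$\Gamma=\Omega\Bigl(\min\Bigl\{\frac{KM}{Z^s},\ \frac M{mK}\Bigr\}\Bigr)=\Omega\bigl(M^{1-s/2-4\eta}\bigr).$$

Here we used $m,V\le M^\eta$ and $Z=O(M^{1+2\eta})$.

Finally, $n=O(M^{1+s/2+\eta})$. We may assume $\varepsilon<\theta(s)$. For small enough $\eta$, we then have $\Gamma=\Omega(n^{\theta(s)-\varepsilon/2})$. By Lemma 1, the optimum over schedules is within $O(1)$ of the optimum over plans. An algorithm with error $O(n^{\theta(s)-\varepsilon})$ would therefore distinguish the two cases. ∎

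**Corollary 2 (Error exponents).** *Unless P = NP, the error exponents are those in Table 1.*

*Proof.* The upper bounds follow from Theorems 1 and 2, since $\mathrm{OPT}=O(n)$ on regular job sets. For the lower bounds we exhibit efficient levels.

Under complete recharging, and for linear charging under either policy, $f$ is concave with $f(0)=h$. Hence $f(x)\ge\sigma x+h(1-x)$, and $x^*=1$ is an efficient level of order $1$.

For a piecewise-linear curve with finitely many pieces, a unique minimizer $x^*$ of $f(x)/x$ is a breakpoint or $1$. The function $f(x)-cx$ is piecewise linear, nonnegative, and zero only at $x^*$. This level again has order $1$.

For rational $s\in[1,2)$, take $h=2^{-s}$ and

$$\varphi(x)=3x+\Bigl|x-\frac12\Bigr|^s-2^{-s}+\frac{\max\{0,x-1/2\}^2}{1-x}.$$

This curve is convex, increasing, tapered and $s$-smooth. We have $f(1/2)=3/2$ and $f(x)-3x\ge|x-1/2|^s$ on $[0,\bar x]$. Beyond $\bar x$, the function $f(x)-3x$ increases. Thus $1/2$ is an efficient level of order $s$, with $\alpha=(\bar x-1/2)^s$. ∎

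For linear charging and rational $h$, clearing denominators gives instances of the integer model of [1]. The lower bound then holds for every fixed positive rational ratio of setup time to capacity, with the error measured in units of $\sigma$.

## 6 Related Work

### 6.1 Recharging Models

The model with linear charging is due to Kumar et al. [1], and their factor three is the closest earlier guarantee that we know. Routing models for electric vehicles often replace a nonlinear curve by a piecewise-linear one [10]. Table 1 shows that in our scheduling problem such a replacement can raise the error exponent from $0$ to $1/3$.

### 6.2 Batching and Packing

With $f\equiv1$ and zero execution times, a plan is a solution to minimum weighted sum bin packing. Epstein and Levin [6] gave an approximation scheme for that problem, and Epstein, Johnson and Levin [7] studied the unweighted case. The proof of Theorem 2 applies to it and gives error $O(\mathrm{OPT}^{1/3}\log^2n+\log^3n)$ in the weighted average bin index. Epstein and Levin [8] also gave an asymptotic scheme for bins whose cost depends on their size.

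For ordinary bin packing, Karmarkar and Karp [2] achieved additive error $O(\log^2\mathrm{OPT})$, and Hoberg and Rothvoss [3] achieved $O(\log\mathrm{OPT})$. Recent work rules out every additive constant [4] and errors of $o(\log^*\mathrm{OPT})$ [5]. Theorem 3 does not use those results. Its polynomial gap comes from the interaction of packing with sequencing.

### 6.3 Techniques

Both algorithms use the strategy of Karmarkar and Karp [2], which groups items, moves to a vertex and repeats. Lemma 7 is a variant of their argument and is related to Beck–Fiala rounding [18] and to the work of Eisenbrand et al. [9]. The markers in Section 4 are mean busy times, as used by Goemans [16].

The keys in Lemma 3 adapt Minty's parametrization of monotone operators [11], which McCann, Pass and Warren [12] applied to optimal transport. Behrend's sets have been used before to separate the parts of a numerical reduction, for example by Abboud et al. [17].

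## 7 Conclusions

We asked how the charging curve affects the approximability of average completion time when recharges have a setup time. For regular job sets, and unless P = NP, linear charging and complete recharging both have error exponent $1/3$. Partial recharging on a tapered curve has a smaller exponent as soon as the derivative is Hölder continuous with a positive exponent, and the exponent reaches zero for the lithium-ion curve.

### Open Problems

*Weights on smooth curves.* Theorem 1 treats equal weights. Weights add a third coordinate to the exchange argument, and we do not know whether the exponent $\theta(s)$ survives.

*Constant error.* For 2-smooth tapered curves and demands bounded below, we do not know whether the error $O(\log n)$ can be reduced to $O(1)$.

*Shared chargers.* Competition among devices for a charger is not captured by a session function, so Lemma 1 does not apply.

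## A Proofs

### A.1 Proof of Lemma 1 (Plans and Schedules)

*From a schedule to a plan.* Merge consecutive recharges, and take the maximal runs of jobs between recharges as the groups. Each has load at most $1$. A group that precedes the first recharge adds at most $\sigma$ to every time in the plan. Let $z_r$ be the load of the group after recharge $r$. It remains to show that the first $k$ recharges take at least $\sum_{r\le k}f(z_r)-\sigma$.

Under complete recharging, recharge $r\ge2$ takes exactly $f(z_{r-1})$, and $f(z_k)\le\sigma$.

Under partial recharging, put $\psi=f-h$. This function is convex, with $\psi(0)=0$ and $\psi'\le\varphi'$. Let recharge $r$ go from level $x_r$ to level $y_r$, and put $x_{r+1}=y_r-z_r$. Convexity gives $\psi(y_r)-\psi(x_{r+1})\ge\psi(z_r)$. The first $k$ recharges therefore take at least

$$kh+\sum_{r\le k}\bigl(\psi(y_r)-\psi(x_r)\bigr)\ge\sum_{r\le k}f(z_r)+\psi(x_{k+1})-\psi(x_1)\ge\sum_{r\le k}f(z_r)-\sigma .$$

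*From a plan to a schedule.* Under complete recharging, fill the battery before each group. The first fill takes at most $\sigma$, and each later fill takes at most $f$ of the previous group's load.

Under partial recharging, charge to level $b(G)$ before group $G$ whenever the battery is below that level. This takes at most $h+\varphi(b(G))$. In the tapered case, first split every group of load above $\bar x$ as in (1), which delays no job. Each recharge then takes at most $f(b(G))$. ∎

### A.2 Proof of Lemma 6 (Solving the Relaxation)

The dual program has variables $\lambda_j\in\mathbb R$ and $\mu_k\ge0$. With $\pi_{jk}=\lambda_j-m_kw_j-\mu_ke_j$, its constraints are

$$\sum_{j\in G}\pi_{jk}\le\mu_kf(b(G))\qquad\text{for all }G\text{ and }k.$$

Call a constraint *tightened* if $f$ is replaced by $f-\sigma/n$. We give an oracle that either finds a violated tightened constraint or certifies all the original constraints.

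For each block, first test the singletons. If they pass, then $\pi_{jk}\le\mu_k\sigma$ for all $j$, which settles the case $\mu_k=0$. Otherwise, discard the jobs with $\pi_{jk}\le0$ and round the other profits up to multiples of $\mu_k\sigma/n^2$. The knapsack dynamic program finds, in polynomial time, a set of least load for each rounded total.

If one of these sets has load at most $1$ and rounded total above $\mu_kf(b(G))$, then it violates its tightened constraint. If none does, then every original constraint holds, because $f$ is nondecreasing.

Run the ellipsoid method with this oracle, using binary search on the dual objective, as in [2]. Every accepted point is feasible for the original dual and so has value at most $\mathrm{LP}$. The search therefore produces polynomially many tightened constraints that bound the dual objective by $\mathrm{LP}+\sigma$.

By duality, the corresponding primal columns, with their lengths reduced by $\sigma/n$, support a solution of cost at most $\mathrm{LP}+\sigma$. A basic optimal solution has at most $n+K$ nonzero entries. The groups are nonempty, so $\sum_Gy_{Gk}\le n$. Restoring the true lengths thus adds at most $\sigma$ to each block. ∎
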